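# Model-Free Global Joint Tracking with Bounded Strain for Spatial Chains of Round Viscoelastic Links

Claude

*Autonomous unpublished manuscript*

**Abstract—**This paper proves that a spatial serial manipulator with any number of flexible links, driven only by joint torques, can track arbitrarily fast joint trajectories with strains and torques bounded for all time. The links are inextensible, unshearable rods with arbitrarily weak positive Kelvin–Voigt damping. Neither modal truncation nor a small-deflection approximation is used. On an initial portion of positive length that reaches the last joint, the arm must have equal principal bending stiffnesses, stiffness and tangent of bounded variation, and mass on its centerline. The rest of the last link and the payload are unrestricted. The reference needs bounded velocity, acceleration and jerk, and the initial state may have any size provided that its acceleration is finite. A decentralized funnel controller, which uses no physical parameter, then gives exponential convergence of the joint errors at a prescribed rate. The key estimate shows that the magnitude of the internal moment varies along the chain only as the square root of the applied load. Explicit examples show that boundedness can fail without damping, with two rigid terminal bodies, or in a small-deflection model.

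**Index Terms—**Flexible manipulator, PDE control, multibody systems, internal dynamics, funnel control.

## I. Introduction

A flexible manipulator has one motor per joint and infinitely many elastic degrees of freedom. Once the motors are committed to a joint trajectory, no input is left for the deformation, which obeys a partial differential equation (PDE) with time-varying geometry. The moving joints supply power that is quadratic in the vibration velocity, and hence of the same order as the power removed by material damping. A direct energy estimate therefore works only below a speed limit proportional to the damping, which is small in structural materials. Internal stability above this limit is the subject of this paper.

Yaqubi and Mattila [1], building on a screw-theoretic model [2] and on virtual decomposition [3], proposed a modular controller for $n$ spatial links, aiming at exponential tracking with bounded deformation. Their design applies a wrench to each link and uses either exact parameters or a persistently excited estimator. Their bound on the elastic energy grows exponentially in time, so it excludes finite escape but not unbounded vibration. The later work [4] treats two planar links and proves exponential stability of the joint-error subsystem under exact model compensation. Backstepping [5] gives ultimate boundedness for a linear Timoshenko model of each link–joint pair. For modal approximations, joint-based inversion and its internal dynamics were studied in [6], [7].

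Funnel and prescribed-performance controllers [8]–[10] need no model. Their standard theory, however, assumes that the internal dynamics map bounded signals to bounded signals [11], which is the property in question. Hastir and Reis [12] obtain position tracking for linear passive infinite-dimensional systems, including a beam. For geometrically exact rods, global existence is known under nonlinear viscoelasticity [13] and for an unforced elastic beam [14], and boundary stabilization is known for small data [15]. These works do not give a bound, uniform in time, for a nonlinear spatial chain whose joints keep moving.

The present work obtains such a bound for damped Kirchhoff rods that are round and carry their mass on the centerline up to the last joint (Assumption 2). There are three contributions. First, for such arms, every joint motion with bounded velocity, acceleration and jerk produces bounded strain, acceleration and torque, with an ultimate bound independent of the initial state (Theorem 1). No relation between speed, damping and stiffness is required. Second, a model-free decentralized controller achieves exponential joint tracking with the same internal bounds (Theorem 2). Third, examples show that the damping, the exact kinematics and the restriction on the mass distribution cannot simply be omitted (Propositions 1–3).

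The main new ingredient is a moment inequality that telescopes along the chain (Lemma 1). It is combined with two ideas from fluid mechanics: a thin layer at a fixed boundary, due to Hopf [16], and weighted higher-order estimates, due to Foias, Guillopé and Temam [17]. The form of the feedback law is taken from [8]–[10].

## II. Problem Statement and Notation

The arm is parametrized by arclength $s\in[0,L]$. Revolute joint $i$ is located at $s_i$, where $0=s_1\le\dots\le s_n\le s_{n+1}=L$, and link $i$ is the interval $[s_i,s_{i+1}]$. The links are regarded as disjoint and ordered from base to tip. A link of zero length is a rigid body, so multi-axis joints are included.

In the stress-free home configuration, the centerline has a measurable unit tangent $h(s)$, and joint $i$ has a unit axis $a_i$ through the centerline. The configuration is
$$x=(q,\kappa)\in X=\mathbb R^n\times L^2(0,L;\mathbb R^3),$$
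where $q$ collects the joint angles and $\kappa$ is the body-fixed bending and torsional strain. The cross-section poses $(R_i(s),p(s))\in SE(3)$ satisfy
$$R_i'=R_i\tilde\kappa,\qquad R_i(s_i)=R_{i-1}(s_i)\exp(q_i\tilde a_i),\qquad p'=R_ih, \tag{1}$$
with $R_0$ the identity and $p(0)=0$. Here $\tilde ab=a\times b$, a prime denotes $\partial_s$, and a dot denotes $\partial_t$. The link index of $R$ is omitted when it is clear. The current joint axes are $z_i=R_i(s_i)a_i$.

A particle is labeled by its link $i$, its section $s$ and its offset $y\in\mathbb R^3$ from the centerline. Its position is $P=p(s)+R_i(s)y$. Mass is described by a measure $\mu$ on the labels, which may contain distributed masses, point masses and rigid bodies. The norms of $X$ and $L^2(0,L)$ are written $\|\cdot\|$, the inner product of $L^2(0,L)$ is $(\cdot,\cdot)$, and a subscript $\mu$ refers to $L^2(\mu;\mathbb R^3)$.

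**Assumption 1.** The stiffness and damping matrices $K(s),D(s)\in\mathbb R^{3\times3}$ are measurable, symmetric, bounded and uniformly positive definite. The measure $\mu$ is finite and the offsets are bounded. Motor $i$ adds the kinetic energy $\frac12I_i\dot q_i^2$, with reflected inertia $I_i>0$. The external force per unit mass, including gravity, is $g\in C^1([0,\infty);L^2(\mu))$, with $g$ and $\dot g$ bounded.

**Assumption 2.** There is $\ell\in[s_n,L]$ with $\ell>0$ such that:

1. All particles preceding the section $s=\ell$ of link $n$ have $y=0$.
2. On $[0,\ell]$ the two principal bending stiffnesses coincide:
$$K=b\,(\mathrm{Id}-hh^\top)+b_{\rm tor}\,hh^\top. \tag{2}$$
3. On each link, the restriction of $bh$ to $[0,\ell]$ has bounded variation.

The first condition is the Euler–Bernoulli neglect of rotary inertia, with the motor housings treated as point masses. The second holds for circular and square sections, solid or hollow. The links may be tapered, curved and made of different materials. If $s_n>0$, then $\ell=s_n$ is allowed and the entire last link is unrestricted.

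The objective is to choose each torque $u_i$, using only the angle and rate of joint $i$, so that $q$ tracks a reference $q_d$ while strains, accelerations and torques stay bounded. Positions are automatically bounded by (1), but these quantities are not.

## III. Geometrically Exact PDE Dynamic Model

For a variation $\xi=(\xi_q,\xi_\kappa)\in X$, equation (1) gives, on link $i$,
$$P_x\xi=\sum_{j\le i}\xi_{q,j}\,z_j\times\big(P-p(s_j)\big)+\int_0^s(R\xi_\kappa)(\sigma)\times\big(P-p(\sigma)\big)\,d\sigma. \tag{3}$$
Further differentiation produces only products of rotation matrices and integrals of the variations. Thus $P$ is smooth, and $P$ and its derivatives of every order are bounded on $X$, uniformly over the particles.

The internal force and moment at a section are
$$f(s)=\int_{\ge s}(g-\ddot P)\,d\mu,\qquad m(s)=\int_{\ge s}\big(P-p(s)\big)\times(g-\ddot P)\,d\mu, \tag{4}$$
where the integrals cover all particles at or beyond that section. Let $m_i$ be the moment at the root of link $i$. By (3) and Fubini's theorem,
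$$(g-\ddot P,P_x\xi)_\mu=\sum_i\xi_{q,i}\,z_i\cdot m_i+(R^\top m,\xi_\kappa). \tag{5}$$
D'Alembert's principle therefore yields
$$K\kappa+D\dot\kappa=R^\top m, \tag{6}$$
$$I_i\ddot q_i=u_i+z_i\cdot m_i. \tag{7}$$
These are the Kirchhoff rod equations [18] in integrated form, with all joint and tip conditions included.

A *solution* is a function $x\in H^2(0,T;X)$, for every $T>0$, that satisfies (6) and (7) almost everywhere. An initial state $(x(0),\dot x(0))\in X\times X$ is *admissible* if there is $f_0\in L^2(\mu)$ such that (6) holds at $t=0$ with $f_0$ in place of $g-\ddot P$. This is the compatibility condition of finite initial acceleration. It places no restriction on $x(0)$ or $\dot q(0)$, and it holds for static equilibria and for an unstrained arm in rigid motion.

The following estimate holds at each fixed time. Define
$$\mathcal F=\int|g-\ddot P|\,d\mu,\qquad B=\sum_{i=1}^n\big(2\sup b+\operatorname{Var}(bh)\big),$$
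where the $i$th term refers to the part of link $i$ in $[0,\ell]$.

**Lemma 1.** Let Assumptions 1 and 2 hold, and write $R^\top m=K\kappa+\nu$. Then, for all $\sigma_1,\sigma_2\in[0,\ell]$,
$$\Big||m(\sigma_1)|^2-|m(\sigma_2)|^2\Big|\le2\mathcal F\Big(B+\int_0^\ell|\nu|\,ds\Big). \tag{8}$$

*Proof.* The particles preceding the section $\ell$ lie on the centerline, so
$$m(s)=m(\ell)+\int_s^\ell p'\times f\,d\sigma.$$
In particular, $m$ is absolutely continuous on $[0,\ell]$, joints included, and
$$\tfrac12(|m|^2)'=-f\cdot(m\times p').$$
By (2), $K\kappa\times h=\kappa\times bh$. Hence, on each link,
$$m\times p'=R'\,bh+R(\nu\times h).$$
Since $|f|\le\mathcal F$, the second term contributes at most $\mathcal F\int_0^\ell|\nu|\,ds$.

For the first term, integration by parts on each link shows that the integral of $R'\,bh$ over any subinterval of $[0,\ell]$ has norm at most $B$. Inserting (4) and interchanging the integrals gives
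$$\Big|\int_{\sigma_1}^{\sigma_2}f\cdot R'\,bh\,ds\Big|\le\mathcal FB.$$
Adding the two bounds proves (8). ∎

**Remark 1.** For a rigid link, the moment is linear in the load. For a round flexible link, (8) gives a square-root dependence, because the link bends and its lever arm shortens. The quantity $|m|^2$ is frame invariant and continuous at the joints, so the link estimates telescope, as the virtual powers do in [1], [3].

## IV. Stability Under Prescribed Joint Motion

The size of the response is measured by
$$\mathcal N(t)=\|\kappa\|+\|\dot\kappa\|+\|\ddot P\|_\mu+|\ddot q|+\sup_s|m(s)|+|u|. \tag{9}$$

**Theorem 1.** Let Assumptions 1 and 2 hold. Let $q\in C^3([0,\infty);\mathbb R^n)$ be prescribed, with its first three derivatives bounded, and let $u$ be defined by (7). For every admissible initial state consistent with $q$, there is a unique solution on $[0,\infty)$, and $\mathcal N$ is essentially bounded. Moreover, $\mathcal N(t)\le C_\infty$ for almost all sufficiently large $t$. The constant $C_\infty$ depends only on the arm, the bounds on $g$ and $\dot g$, and the three bounds on the derivatives of $q$.

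The proof is given in Section IV-D, after three lemmas. The symbols $c$ and $C$ denote positive constants that depend only on the data just listed and may change from line to line.

### A. Dynamic model in regularized form

For $0<\epsilon\le1$, the term $\epsilon\ddot\kappa$ is added to the left side of (6). Set
$$\Phi(x)=\big(P,\ (\sqrt{I_i}\,q_i)_i,\ \sqrt\epsilon\,\kappa\big),\qquad G=(g,0,0).$$
These take values in $L^2(\mu)\times\mathbb R^n\times L^2(0,L)$, whose norm and inner product are written $|\cdot|$ and $\langle\cdot,\cdot\rangle$. By (5), the regularized model is
$$\langle\ddot\Phi-G,\Phi_x\xi\rangle+(K\kappa+D\dot\kappa,\xi_\kappa)=u\cdot\xi_q\qquad\text{for all }\xi\in X. \tag{10}$$
Since $\Phi_x^*\Phi_x$ is uniformly positive definite, this is an ordinary differential equation in a Hilbert space. It has unique local solutions of class $C^3$. All constants below are independent of $\epsilon$.

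Write $\dot q=w+r$ and $v=(r,\dot\kappa)$. In this section $w=\dot q$ and $r=0$. The terms containing $r$ are retained for use in Section V, and the estimates rely on
$$|w|+|\dot w|+|r|\le C,\qquad|\ddot w|\le C(1+|\dot r|). \tag{11}$$
Define
$$\mathcal D=1+(D\dot\kappa,\dot\kappa),\qquad A=\Phi_x\dot v,\qquad\Lambda=|A|+\mathcal D,$$
$$F=\Phi_x(\dot w,0)+\Phi_{xx}[\dot x,\dot x]-G.$$
Then $\ddot\Phi-G=A+F$. The last two components of $A$ show that $|\dot r|\le C|A|$ and $\sqrt\epsilon\,\|\ddot\kappa\|\le|A|$. The bounded derivatives of $\Phi$ and (11) give
$$\begin{gathered}\|\dot x\|\le C\sqrt{\mathcal D},\qquad|F|\le C\mathcal D,\qquad\|\dot v\|\le C(\Lambda+\|\ddot\kappa\|),\\ |\dot F|\le C\sqrt{\mathcal D}\,(\Lambda+\|\ddot\kappa\|),\qquad|u|+\mathcal F\le C\Lambda.\end{gathered} \tag{12}$$
The bound on $u$ follows from (10) with $\xi_\kappa=0$.

### B. Strain relaxation near the base

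Let
$$H(s)=\int_{\ge s}\big(P-p(s)\big)\times\dot P\,d\mu,\qquad\zeta=D\kappa+R^\top H+\epsilon\dot\kappa.$$
For $0<\delta\le L$, let $\|\cdot\|_\delta$ be the root mean square over $[0,\delta]$, and put
$$Z_\delta=\big(1+\|D^{-1/2}\zeta\|_\delta^2\big)^{1/2}.$$

**Lemma 2.** With constants independent of $\delta$,
$$\dot Z_\delta\le-cZ_\delta+C\big(\sqrt\delta\,\mathcal D+\sqrt{\mathcal D/\delta}\big),\qquad\|\kappa\|_\delta\le C\big(Z_\delta+\sqrt{\mathcal D/\delta}\big). \tag{13}$$

*Proof.* The inertial angular velocity of a section of link $i$ is
$$\omega(s)=\sum_{j\le i}\dot q_jz_j+\int_0^sR\dot\kappa\,d\sigma.$$
Therefore $|\omega(s)|+|\dot p(s)|\le C(1+\sqrt{s\mathcal D})$. Also, $|\dot P|+|H|\le C\sqrt{\mathcal D}$.

Differentiating $H$ and using (4) gives $R^\top m=-\partial_t(R^\top H)+\mathcal R$, where
$$\mathcal R=R^\top\Big[\int_{\ge s}(P-p)\times g\,d\mu-\omega\times H-\dot p\times\int_{\ge s}\dot P\,d\mu\Big].$$
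Thus $|\mathcal R(s)|\le C(\sqrt{\mathcal D}+\sqrt s\,\mathcal D)$, and the regularized form of (6) becomes $\dot\zeta=-K\kappa+\mathcal R$.

The identity $\kappa=D^{-1}(\zeta-R^\top H-\epsilon\dot\kappa)$ and the bound $\|\dot\kappa\|_\delta\le C\sqrt{\mathcal D/\delta}$ prove the second inequality in (13). They also give
$$\dot\zeta=-KD^{-1}\zeta+\mathcal R_1,\qquad\|\mathcal R_1\|_\delta\le C\big(\sqrt\delta\,\mathcal D+\sqrt{\mathcal D/\delta}\big).$$
Taking the product with $D^{-1}\zeta$ and averaging over $[0,\delta]$ yields
$$Z_\delta\dot Z_\delta\le-c(Z_\delta^2-1)+CZ_\delta\|\mathcal R_1\|_\delta.$$
Division by $Z_\delta\ge1$ proves the first inequality. ∎

### C. Acceleration estimate

**Lemma 3.** There are functions $Q\ge1$ and $\mathcal G$ such that
$$c(\Lambda^2+\|\kappa\|^3)\le Q\le C(\Lambda^2+\|\kappa\|^3),\qquad c\log Q\le\mathcal G\le C(1+\log Q),$$
and
$$\dot Q+c\|\ddot\kappa\|^2\le C\mathcal DQ, \tag{14}$$
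$$\dot{\mathcal G}\le C\mathcal D-\tfrac12|A|^2Q^{-3/5}. \tag{15}$$

*Proof.* Differentiate (10) in time with $\xi$ fixed, and then set $\xi=\dot v$. This gives
$$\begin{aligned}\tfrac12\tfrac{d}{dt}|A|^2+(D\ddot\kappa,\ddot\kappa)-\dot u\cdot\dot r&=-\langle\dot F,A\rangle-\langle A+F,\Phi_{xx}[\dot x,\dot v]\rangle-(K\dot\kappa,\ddot\kappa)\\&\le C\Lambda\sqrt{\mathcal D}\,(\Lambda+\|\ddot\kappa\|),\end{aligned} \tag{16}$$
by (12). In addition,
$$\tfrac{d}{dt}\mathcal D^2\le C\Lambda\sqrt{\mathcal D}\,\|\ddot\kappa\|,\qquad\tfrac{d}{dt}\|\kappa\|^3\le C\sqrt{\mathcal D}\,\|\kappa\|^2.$$
Take $Q=\frac12|A|^2+C_0\mathcal D^2+\|\kappa\|^3$ with any fixed $C_0\ge1$. Since $r=0$, Young's inequality gives (14).

Next, let $Y=\frac12(D\dot\kappa,\dot\kappa)+(K\kappa,\dot\kappa)$. Equation (10) itself, with $\xi=\dot v$, gives
$$\dot Y-u\cdot\dot r=-|A|^2-\langle F,A\rangle+(K\dot\kappa,\dot\kappa)\le-\tfrac12|A|^2+C\mathcal D^2. \tag{17}$$
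Because $\mathcal D\le CQ^{1/2}$ and $\|\kappa\|\le CQ^{1/3}$, there is a constant $C_Y$ with
$$|Y|\le C(Q^{1/2}+Q^{7/12})\le C_YQ^{3/5}.$$
Define $\mathcal G=C_Y(1+\log Q)+YQ^{-3/5}$. It satisfies the stated bounds, and
$$\dot{\mathcal G}=\Big(C_Y-\tfrac35YQ^{-3/5}\Big)\frac{\dot Q}{Q}+Q^{-3/5}\dot Y.$$
The bracket lies between $\frac25C_Y$ and $\frac85C_Y$. Now (14), (17) and $\mathcal D^2Q^{-3/5}\le C\mathcal D$ imply (15). ∎

### D. System-level stability

**Lemma 4.** There is a function $\mathcal V$, with $c\log Q\le\mathcal V\le CQ$, such that
$$\dot{\mathcal V}\le C-c\sqrt{\mathcal V} \tag{18}$$
whenever $\sqrt\epsilon\,|A|\le1$.

*Proof.* The hypothesis implies $\epsilon\|\ddot\kappa\|\le1$.

*Joint moments.* For $0<\delta\le\ell$, the regularized form of (6) and Lemma 2 give
$$\min_{[0,\delta]}|m|\le\|m\|_\delta\le C\big(Z_\delta+\sqrt{\mathcal D/\delta}\big).$$
Lemma 1 applies with $\nu=D\dot\kappa+\epsilon\ddot\kappa$. By (12), the right side of (8) is at most $C\Lambda\sqrt{\mathcal D}$. All joints lie in $[0,\ell]$, so
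$$\max_i|m_i|\le C\big(Z_\delta+\sqrt{\mathcal D/\delta}+\Lambda^{1/2}\mathcal D^{1/4}\big), \tag{19}$$
with $C$ independent of $\delta$.

*Energy.* Let $E=\frac12\|\dot P\|_\mu^2+\frac\epsilon2\|\dot\kappa\|^2+\frac12(K\kappa,\kappa)$. Identity (5) with $\xi=\dot x$ gives
$$\dot E=1-\mathcal D+(g,\dot P)_\mu-\sum_i\dot q_i\,z_i\cdot m_i.$$
Since $\dot q$ is bounded, (19) yields
$$\dot E\le-\mathcal D+C_1Z_\delta+C\big(\sqrt{\mathcal D/\delta}+\Lambda^{1/2}\mathcal D^{1/4}\big).$$
Choose $C_2$ so that the term $-cZ_\delta$ in (13), multiplied by $C_2$, cancels $C_1Z_\delta$. This choice does not depend on $\delta$. Then fix $\delta\le\ell$ so small that the term $C\sqrt\delta\,\mathcal D$ in (13), multiplied by $C_2$, is at most $\mathcal D/4$. From now on, constants may depend on this $\delta$. Young's inequality gives
$$\tfrac{d}{dt}(E+C_2Z_\delta)\le-\tfrac12\mathcal D+C\big(1+|A|^{2/3}\big). \tag{20}$$

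*Absorption of the acceleration.* Put
$$\mathcal V=E+C_2Z_\delta+\gamma(Z_L+\mathcal G),\qquad S=\mathcal D+Z_L+|A|^2Q^{-3/5}\ge1.$$
For small $\gamma>0$, inequalities (15), (20) and (13) with $\delta=L$ give
$$\dot{\mathcal V}\le-cS+C\big(1+|A|^{2/3}\big).$$
By (13), $\|\kappa\|\le CS$, and by definition $|A|^2\le SQ^{3/5}$. Therefore
$$Q\le C\big(SQ^{3/5}+S^3\big),$$
which implies $Q\le CS^3$. It follows that
$$|A|^{2/3}\le\big(SQ^{3/5}\big)^{1/3}\le CS^{14/15}.$$
The exponent is less than one, so $\dot{\mathcal V}\le C-cS$.

Finally, $E\le C(\mathcal D+\|\kappa\|^2)$ and $Z_\delta\le CZ_L\le C(\sqrt{\mathcal D}+\|\kappa\|)$. Together with the bounds on $\mathcal G$, these give $\mathcal V\le CS^2$ and $c\log Q\le\mathcal V\le CQ$. This proves (18). ∎

*Proof of Theorem 1.*

*Uniform bounds.* At $t=0$, admissibility and (5) give
$$(K\kappa+D\dot\kappa,\ddot\kappa)=\big(f_0,P_x(0,\ddot\kappa)\big)_\mu.$$
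Moreover, $\|P_x(0,\ddot\kappa)\|_\mu\le|A|+C|\dot r|\le C|A|$. Taking $\xi=\dot v$ in (10) therefore bounds $|A(0)|$, and hence $Q(0)$, independently of $\epsilon$.

As long as $\sqrt\epsilon\,|A|\le1$, Lemma 4 gives $Q\le Q_*$, where $Q_*\ge Q(0)$ depends on the initial state but not on $\epsilon$. Take $\epsilon$ so small that $Q\le Q_*$ implies $\sqrt\epsilon\,|A|\le\frac12$. By continuity, $Q\le Q_*$ then holds on the maximal interval of existence. For fixed $\epsilon$ this bounds $\dot x$ and $\ddot x$, so the regularized solution $x^\epsilon$ is global.

By (18), after a time independent of $\epsilon$, $Q$ stays below a constant independent of the initial state. By (14), the family $x^\epsilon$ is bounded in $H^2(0,T;X)$ for every $T$.

*Convergence and uniqueness.* Let $x$ and $\bar x$ be solutions with the same initial state and parameters $\epsilon,\bar\epsilon\ge0$. In this step, $\Phi$ is taken without its last component. Set $\chi=x-\bar x$ and $V=\Phi_x(x)\dot\chi$. Then
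$$\tfrac{d}{dt}\big(\Phi(x)-\Phi(\bar x)\big)=V+\big(\Phi_x(x)-\Phi_x(\bar x)\big)\dot{\bar x}.$$
On $[0,T]$, the time derivative of the last term is bounded by
$$C_T\big(\|\dot\chi\|+(1+\|\ddot{\bar x}\|)\|\chi\|\big).$$
Subtract the two equations of motion and test with $\dot\chi$. The change in $\Phi_x\xi$ contributes at most $C_T(1+\|\ddot{\bar x}\|)\|\chi\|\|\dot\chi\|$. The torque term $(u-\bar u)\cdot\dot\chi_q$ vanishes, since $q$ is prescribed. Also,
$$\|\dot\chi\|^2\le C\big(|V|^2+(D\dot\chi_\kappa,\dot\chi_\kappa)\big).$$
Young's inequality now gives
$$\begin{aligned}\tfrac{d}{dt}\big(|V|^2+\|\chi\|^2\big)+c\|\dot\chi\|^2\le{}&C_T\big(1+\|\ddot{\bar x}\|^2\big)\big(|V|^2+\|\chi\|^2\big)\\&+C\|\epsilon\ddot\kappa-\bar\epsilon\ddot{\bar\kappa}\|^2.\end{aligned} \tag{21}$$
For $\epsilon=\bar\epsilon=0$, Grönwall's inequality proves uniqueness.

For the regularized solutions, $C_T$ is uniform in $\epsilon$, so (21) shows that $x^\epsilon$ is Cauchy in $H^1(0,T;X)$. By the $H^2$ bound and interpolation, it converges in $C^1([0,T];X)$ and weakly in $H^2(0,T;X)$. Equation (10) is affine in $\ddot x$, so the limit is a solution.

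The bounds on $Q$ control $\|\kappa\|$, $\|\dot\kappa\|$, $\|\ddot P\|_\mu$ and $|\ddot q|$. These bounds pass to the limit by weak lower semicontinuity. Equations (4) and (7) then bound $m$ and $u$. ∎

**Remark 2.** At each section, (6) is an exponentially stable linear equation for $\kappa$ with bounded forcing $R^\top m$. Hence the strain is also bounded pointwise, uniformly in $s$ and $t$, whenever the initial strain is bounded.

## V. Model-Free Adaptive Controller

### A. Control law

Let $e=q-q_d$. Choose $k>0$, $0<\alpha<\lambda$ and $\psi_\infty\ge0$. At joint $i$, set
$$r_i=\dot e_i+\lambda e_i,\qquad\psi_i(t)=\psi_\infty+\psi_{i0}\exp(-\alpha t),\qquad\psi_{i0}=1+2|r_i(0)|,$$
and apply
$$u_i=-k\,\beta(\rho_i),\qquad\rho_i=\frac{r_i}{\psi_i},\qquad\beta(\rho)=\frac{\rho}{1-\rho^2}. \tag{22}$$
A closed-loop solution is required to satisfy $|\rho_i(t)|<1$. The law uses no deformation measurement, no physical parameter and no information from other joints.

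### B. System-level stability of the adaptive controller

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $q_d\in C^3([0,\infty);\mathbb R^n)$ have its first three derivatives bounded. For every admissible initial state, the closed loop (6), (7), (22) has a unique solution on $[0,\infty)$, and
$$|e_i(t)|\le\frac{\psi_\infty}{\lambda}+\Big(|e_i(0)|+\frac{\psi_{i0}}{\lambda-\alpha}\Big)\exp(-\alpha t),\qquad|\dot e_i|\le\psi_i+\lambda|e_i|. \tag{23}$$
The torques are continuous and bounded. The function $\mathcal N$ is essentially bounded and has an ultimate bound independent of the initial state. In particular, for $\psi_\infty=0$, all joint position and velocity errors converge to zero at the prescribed rate $\alpha$.

*Proof.* Consider the regularized closed loop on its maximal interval of existence. There $|r_i|<\psi_i$, and integration of $\dot e_i=-\lambda e_i+r_i$ gives (23).

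Put $w=\dot q_d-\lambda e$, so that $\dot q=w+r$. Since $\ddot e=\dot r-\lambda\dot e$, the bounds (11) hold. The constants now also depend on the controller parameters and on upper bounds for $|e|$, $|\dot e|$ and $\psi_i$. They will not depend on a lower bound for $\psi_i$.

Consequently (12), Lemma 2, (16) and (17) remain valid. It remains to treat the terms $\dot u\cdot\dot r$ and $u\cdot\dot r$ in Lemma 3.

*Controller terms.* Define
$$\beta_1(\rho)=\int_0^\rho\beta(\sigma)\,d\sigma,\qquad\beta_2(\rho)=\rho\beta(\rho)-\beta_1(\rho).$$
Since $\beta$ is odd and increasing, both functions lie between $0$ and $|\beta|$. By (12),
$$0\le k\beta_j(\rho_i)\le|u_i|\le C\Lambda,\qquad j=1,2. \tag{24}$$
Using $\dot r_i=\psi_i\dot\rho_i+\dot\psi_i\rho_i$ and $d\beta/d\rho>0$ gives
$$-\dot u_i\dot r_i\ge\tfrac{d}{dt}\big(k\dot\psi_i\beta_2(\rho_i)\big)-k\ddot\psi_i\beta_2(\rho_i),$$
$$-u_i\dot r_i=\tfrac{d}{dt}\big(k\psi_i\beta_1(\rho_i)\big)+k\dot\psi_i\beta_2(\rho_i).$$
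Accordingly, replace
$$Q\ \text{ by }\ Q+k\sum_i\dot\psi_i\beta_2(\rho_i),\qquad Y\ \text{ by }\ Y+k\sum_i\psi_i\beta_1(\rho_i).$$

The functions $\psi_i$, $\dot\psi_i$ and $\ddot\psi_i$ are bounded. By (24), both corrections and both undifferentiated remainders are at most $C\Lambda$ in absolute value. For large $C_0$, the new $Q$ is therefore still at least one and comparable to $\Lambda^2+\|\kappa\|^3$. The new $Y$ still satisfies $|Y|\le C_YQ^{3/5}$, after enlarging $C_Y$. Inequality (16) again gives (14), and (17) gives
$$\dot Y\le-\tfrac14|A|^2+C\mathcal D^2.$$
Thus Lemma 3 holds with $\frac14$ in place of $\frac12$ in (15), and Lemma 4 follows with the same proof.

*Global solution.* The initial torque does not depend on $\epsilon$, so the bound on $Q(0)$ and the continuation argument of Section IV-D apply. The resulting bound on $u$ gives $|\rho_i|\le\rho_*<1$, uniformly in $t$ and $\epsilon$. Since $\psi_i$ is bounded below on finite intervals, the regularized solution cannot reach the funnel boundary and is global.

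On $[0,T]$, the feedback is Lipschitz on the region visited by any two such solutions, or by any two solutions with $\epsilon=0$. Hence
$$|(u-\bar u)\cdot\dot\chi_q|\le C_T\big(|V|+\|\chi\|\big)|V|,$$
and (21) remains valid. Convergence and uniqueness follow as before. Convergence in $C^1$ preserves (23) and the bound $|\rho_i|\le\rho_*$, so the limiting torques are continuous and bounded.

*Ultimate bound.* By (23), after a finite time independent of $\epsilon$, the quantities $|e|$, $|\dot e|$ and $\psi_i$ lie below a constant independent of the initial state. Applying Lemma 4 from that time, with the corresponding constants, gives the ultimate bound. ∎

**Remark 3.** The rate $\alpha$ and the gain $k$ can be chosen independently of the arm, including $n$. For $\psi_\infty=0$, the ratio of torque to error is unbounded although the torque is bounded, as in [10]. For $\psi_\infty>0$, this ratio is also bounded, and (23) gives a prescribed steady-state accuracy.

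## VI. Results and Discussion

Three examples without external load delimit the theorems. The standard basis of $\mathbb R^3$ is written $\mathbf e_1,\mathbf e_2,\mathbf e_3$.

### A. Absence of damping

Take $n=1$, $L=1$, $h=a_1=\mathbf e_1$, $K=\mathrm{Id}$ and $D=0$. The link has centerline mass and carries a centered coaxial disk of unit axial inertia at its tip.

**Proposition 1.** Let $q_d=\varepsilon\sin t$ with any $\varepsilon>0$. For every joint motion with $\limsup_{t\to\infty}|q-q_d|\le\varepsilon/2$, the purely torsional solutions have unbounded strain.

*Proof.* If $\theta$ is the disk angle, then $\kappa=(\theta-q)\mathbf e_1$, and (6) reduces to $\ddot\theta+\theta=q$. Therefore
$$\tfrac{d}{dt}\big(\dot\theta\sin t-\theta\cos t\big)=q\sin t.$$
The lower limit of the time average of the right side is at least $\varepsilon/2-\varepsilon/\pi>0$. Hence $(\theta,\dot\theta)$ is unbounded. If $\theta-q$ were bounded, then $\theta$ and $\ddot\theta$, and thus $\dot\theta$, would be bounded. This is a contradiction. ∎

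Without damping, therefore, even approximate tracking can be incompatible with bounded strain, whatever the controller.

### B. Two rigid terminal bodies

Take $n=3$, $s_2=s_3=L=1$, $h=\mathbf e_1$, $K=\mathrm{Id}$, $D=\eta\,\mathrm{Id}$ and $a_2=a_3=\mathbf e_3$. Link 1 has centerline mass. Links 2 and 3 each carry two unit masses at the offsets $\pm\mathbf e_1$. Only the mass of link 2 violates Assumption 2.

**Proposition 2.** Let $0<\varepsilon\le\frac12$ and $0<\eta<\varepsilon/24$. There is a smooth periodic joint motion, whose first three derivatives are $O(\varepsilon)$, for which (6) has a solution with exponentially growing strain amplitude.

*Proof.* Prescribe $q=(0,\phi,-2\phi)$ and take $\kappa=\theta\mathbf e_1$. By symmetry, the four masses have zero total linear momentum and angular momentum $J\dot\theta\,\mathbf e_1$, where $J=4\sin^2\phi$. Thus (6) becomes
$$\tfrac{d}{dt}(J\dot\theta)+\eta\dot\theta+\theta=0.$$
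Write $\theta=\varrho\sin\vartheta$ and $J\dot\theta=\varrho\cos\vartheta$. With $j=1/J$, the equation is equivalent to
$$\dot\vartheta=j\cos^2\vartheta+\sin^2\vartheta+\eta j\sin\vartheta\cos\vartheta,$$
$$\dot\varrho/\varrho=(j-1)\sin\vartheta\cos\vartheta-\eta j\cos^2\vartheta.$$
Choose $j=1+\varepsilon\sin2\vartheta$. The first equation is then autonomous, with $\frac14\le\dot\vartheta\le2$. Its solution defines the smooth periodic function $\phi(t)=\arcsin\big(1/(2\sqrt j)\big)$, whose derivatives are $O(\varepsilon)$. During each full turn of $\vartheta$, $\log\varrho$ increases by at least $\pi\varepsilon/4-6\pi\eta>0$. ∎

A speed limit of the order of the damping is thus a real obstruction for general arms. Theorem 1 removes it when there is one rigid terminal body, but the theorem cannot be extended to two.

### C. Small-deflection kinematics

Consider the strain equation of [1] for a clamped–free link rotating at the constant angular velocity $\Omega\mathbf e_3$, with damping $\eta\ge0$ added. The axial and transverse displacements $d_1,d_2$ satisfy
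$$\ddot d_1-2\Omega\dot d_2-\Omega^2d_1+\mathcal A_1(d_1+\eta\dot d_1)=0,$$
$$\ddot d_2+2\Omega\dot d_1-\Omega^2d_2+\mathcal A_2(d_2+\eta\dot d_2)=0.$$
Here $\mathcal A_1$ and $\mathcal A_2$ are the axial and bending operators. They are positive and self-adjoint with compact resolvents. Denote their smallest eigenvalues by $\omega_1^2$ and $\omega_2^2$. For a slender link, $\omega_2<\omega_1$.

**Proposition 3.** If $\omega_2<\Omega<\omega_1$, this system has an exponentially growing solution for every $\eta\ge0$.

*Proof.* For $\sigma\ge0$, put $T_j(\sigma)=(1+\eta\sigma)\mathcal A_j+\sigma^2-\Omega^2$. The operator $T_1(\sigma)$ is positive definite. After elimination of $d_1$, a solution proportional to $\exp(\sigma t)$ exists if
$$T_2(\sigma)+4\Omega^2\sigma^2T_1(\sigma)^{-1}$$
has a nontrivial kernel. The smallest eigenvalue of this operator is continuous in $\sigma$, negative at $\sigma=0$ and positive at $\sigma=\Omega$. It therefore vanishes at some $\sigma>0$. ∎

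This is the known spin-softening effect of linear floating-frame models [19], [20]. It shows that bounded link twists do not imply bounded deformation in the model of [1], even with damping.

## VII. Conclusion

For spatial chains of damped Kirchhoff rods that are round and carry centerline mass up to the last joint, joint motions with three bounded derivatives produce bounded strains and torques, whatever their speed. A decentralized model-free controller then achieves exponential joint tracking from every admissible initial state. The proof bounds the moment in a thin layer at the base and transfers that bound to every joint through a telescoping inequality.

The results concern joint tracking, and they do not make the end-effector deflection small. The model ignores self-contact and material failure. It remains open whether Theorem 1 holds when the links preceding the last joint have unequal bending stiffnesses, or have positive length and carry housings with rotary inertia.
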